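# Four or Two: Sharp Asymptotic Limits on Improving the Dirichlet Mechanism While Commuting with Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet mechanism privatizes a probability vector and commutes with merging categories. We ask how much of its variance can be saved by any other $(\epsilon,\delta)$-differentially private mechanism with this property. Inputs have $n$ entries, each at least $\eta$, where $n^{-O(1)}\le\eta\le 1/(2n)$. We fix $\epsilon$, let the adjacency radius tend to zero, and then let $\ell=\log(1/\delta)$ tend to infinity. The ratio of the optimal variance to that of the best Dirichlet mechanism tends to $0$ if $n\ll\ell$, to $1/4$ if $n\gg\ell$ and $\log n\ll\ell^{1/3}$, and to $1/2$ if $\log n\gg\ell^{1/3}$. The mechanism attaining $1/4$ draws a random noise scale and conceals it. An analytic continuation argument shows that concealment is impossible above the cube-root threshold.

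## I. Introduction

Decision policies, transition probabilities and averaged forecasts are vectors in the unit simplex, and publishing them can expose the people they describe. Gohari, Wu, Hale and Topcu [1] proposed to replace such a vector $p$ by a Dirichlet sample with parameter $kp$. The output lies in the simplex, has mean $p$, and has entrywise variance $p_i(1-p_i)/(k+1)$.

This mechanism has a further property. Merging categories after privatization gives the same law as merging them beforehand. We call such mechanisms *consistent*. The property underlies the dimension reduction in [1, Lemma 1], and it means that a fine release contains a correctly distributed release for every coarser classification. Every consistent mechanism is unbiased and has variance $v\,p_i(1-p_i)$ for a single number $v$.

We determine how far $v$ can be lowered at a given privacy level. Let $v^*$ be the optimum over consistent mechanisms, and let $v_D$ be the optimum over Dirichlet mechanisms under exact privacy accounting. In the setting and order of limits given in the abstract, Theorem 3 states that

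$$
\frac{v^*}{v_D}\longrightarrow
\begin{cases}
0, & n\ll \ell,\\
1/4, & n\gg \ell \text{ and } \log n\ll \ell^{1/3},\\
1/2, & \log n\gg \ell^{1/3}.
\end{cases}
$$

The main contribution is the last two cases and the threshold between them. Both cases have the same order of variance, so bounds up to constant factors cannot detect this threshold.

The constants arise as follows. Adjacent inputs differ in two entries, one going up and one going down. A little one-sided noise protects one of the two changes almost for free, which saves a factor of two. A random noise scale can turn the remaining Gaussian tail into an exponential tail, which saves another factor of two, provided that the other entries do not reveal the scale. Those entries determine the Laplace exponent of the noise to accuracy $n^{-\Omega(1)}$ on an imaginary segment of length about $\sqrt{\log n}$. Privacy depends on its value at a real point of size $\sqrt\ell$. The information reaches that point when $(\log n)^{3/2}\gg\sqrt\ell$.

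Work following [1] has given Rényi guarantees for a biased variant [2] and extensions to data-driven Markov chains [3]. Poisson and quasi-multinomial synthesizers, whose laws are also closed under merging, appear in [4], [5]. These works study particular distributions, whereas our lower bounds cover the whole class. Infinitely divisible noise has been designed for privacy in [6], [7], for additive mechanisms at large $\epsilon$.

We use several known ideas: Kallenberg's representation of exchangeable random measures [8], the Laplace law as a Gaussian scale mixture [9], and Student noise for privacy [10]. Analytic continuation is an established way to decide what samples reveal; see, for example, [11].

Consistency is a real restriction. For a small adjacency radius, truncated Laplace noise projected onto the zero-sum hyperplane keeps the output in the simplex, and its variance does not grow with $\ell$. Our lower bounds do not apply to that mechanism.

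## II. Preliminaries

### A. Notation

Let $\Delta_n$ be the unit simplex, with vertices $e_i$. Throughout, $n\ge3$, $0<\eta\le1/(2n)$, and
$$\Delta_n^{(\eta)}=\{p\in\Delta_n: p_i\ge\eta\text{ for all }i\}.$$
We write $z_-=\max(-z,0)$ and $\phi(y)=e^{-y}-1+y$. The function $\phi(y)/y^2=\int_0^1(1-t)e^{-ty}dt$ is decreasing for $y>0$.

The parameter $\epsilon>0$ is fixed, and $n,\eta$ may depend on $\delta$. Unless stated otherwise, asymptotic notation refers to $\ell=\log(1/\delta)\to\infty$. Constants $C$ may depend on fixed auxiliary parameters, but not on $\delta,n,\eta$.

### B. Differential Privacy

**Definition 1.** Vectors $p,q\in\Delta_n^{(\eta)}$ are *$b$-adjacent* if they differ in at most two entries and $\|p-q\|_1\le b$. A mechanism $\mathcal M$ is *private* if
$$\mathbb P[\mathcal M(p)\in A]\le e^\epsilon\,\mathbb P[\mathcal M(q)\in A]+\delta$$
for all such pairs and all events $A$.

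This is the domain of [1] with $W=[n-1]$ and $\bar\eta=\eta$. There the last entry is not allowed to change. Our results hold under either convention, since the lower bounds change only entries 1 and 2. The probabilistic privacy of [1] implies Definition 1, so Theorem 2 applies to it as well. The upper bounds concern Definition 1.

### C. Consistent Mechanisms

For a surjection $f:[n]\to[n']$, put $(f_*p)_j=\sum_{f(i)=j}p_i$.

**Definition 2.** A *consistent mechanism* assigns to every positive probability vector $p$, of any length, a random probability vector $\mathcal M(p)$ of the same length. For every surjection $f$, the vectors $f_*\mathcal M(p)$ and $\mathcal M(f_*p)$ must have the same law.

Privacy is required only on the given domain $\Delta_n^{(\eta)}$.

**Lemma 1.** *For every consistent mechanism there are random weights $w=(w_0,w_1,\dots)$, nonnegative and summing to one, such that for all $p$,*
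$$\mathcal M(p)\overset{d}{=}w_0p+\sum_{j\ge1}w_je_{I_j}.\tag{1}$$
*Here the $I_j$ are i.i.d. with law $p$ and independent of $w$. The mean is $p$, and the covariance is $v(\operatorname{diag}p-pp^T)$ with $v=\mathbb E\sum_{j\ge1}w_j^2$.*

*Proof.* By Kolmogorov's extension theorem, there is a process $\xi$ on $[0,1]$ with $\xi(0)=0$ whose increments over consecutive intervals of lengths $p_i$ have the law of $\mathcal M(p)$. Increments over intervals of equal length are exchangeable. Hence $\mathbb E\xi(t)=t$, first for rational $t$ and then for all $t$ by monotonicity.

A right-continuous version of $\xi$ is therefore the distribution function of an exchangeable random probability measure. Kallenberg's theorem [8, Ch. 1] states that every such measure has the form $w_0\,\mathrm{Leb}+\sum_jw_j\delta_{U_j}$, with $U_j$ i.i.d. uniform and independent of $w$. This gives (1), and the moments follow by conditioning on $w$. ∎

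Let $v^*$ be the infimum of $v$ over private consistent mechanisms.

### D. Dirichlet Mechanism

Let $v_D$ be the infimum of $1/(k+1)$ over private Dirichlet mechanisms, and set
$$v_0=\frac{b^2\ell}{\epsilon^2\eta}.$$
Let $\mu(\epsilon,\delta)$ be the largest mean shift for which two unit-variance normal laws satisfy the inequality of Definition 1. By [12], it solves
$$\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)=\delta,$$
where $\Phi$ is the normal distribution function. The left side is strictly increasing in $\mu$, and $\mu\sim\epsilon/\sqrt{2\ell}$.

**Lemma 2.** $\lim_{b\to0}v_D/v_0=1+o(1)$.

*Proof.* The output on input $q$ is a normalized vector $G$ of independent $\mathrm{Gamma}(kq_i)$ variables. Their sum is independent of the output, and its law does not depend on $q$. So $G$ and the output have the same privacy guarantees.

Put $h=\sqrt{\eta/k}$ and $q=p+ht(e_i-e_j)$, with $t$ bounded. As $k\to\infty$, the law of $(G/k-p)/h$ approaches $N(t(e_i-e_j),\operatorname{diag}(p/\eta))$ in total variation, uniformly in the inputs. The standardized shift is at most $\sqrt2\,t$, with asymptotic equality when $p_i=q_j=\eta$.

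Adjacency allows every $t\le b/(2h)$. As $b\to0$, the infimum of the admissible $h$ is therefore asymptotic to $b/(\sqrt2\mu)$. Thus $v_D\sim b^2/(2\eta\mu^2)$. ∎

## III. Consistent Mechanisms That Improve on the Dirichlet Mechanism

We first reduce the design problem to additive noise, and then construct the noise.

### A. From Additive Noise to the Simplex

Call a process $Z$ *admissible* if it is a finite mixture of centered Lévy processes of the following kind. Each is a nondegenerate Brownian motion plus an independent compensated subordinator whose Lévy measure has finite first and fourth moments.

**Lemma 3.** *Let $Z$ be admissible and $d>0$. Suppose that whenever $T_1,\dots,T_n\ge1$ sum to $1/\eta$, the vector $\mathbf Z$ of increments over consecutive intervals of these lengths satisfies*
$$\mathbb P[\mathbf Z\in A]\le e^\epsilon\,\mathbb P[\mathbf Z+t(e_i-e_j)\in A]+\delta/2\tag{2}$$
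*for all $A$, $i\ne j$ and $0\le t\le d$. Then*
$$\limsup_{b\to0}\frac{v^*}{v_0}\le\frac{\epsilon^2\,\mathbb EZ(1)^2}{4d^2\ell}.$$

*Proof.* In this proof only $b$ varies. Put $h=b/(2d)$. Draw a mixture component, with Brownian variance $\theta$ and compensated subordinator $Y$. With an independent standard gamma process $G$ and $k=\eta/(4\theta h^2)$, define
$$S(t)=\frac{G(kt)}{2k}+\frac t2+hY(t/\eta).$$
For small $h$, this is a subordinator with drift at least $1/4$. On input $p$, release its increments over intervals of lengths $p_i$, divided by $S(1)$. This mechanism is consistent.

On input $q=p+ht(e_i-e_j)$ with $0\le t\le d$, subtract $p$ from the increments and divide by $h$. The resulting law approaches that of $\mathbf Z+t(e_i-e_j)$, with $T=p/\eta$, uniformly in total variation. Indeed, standardized gamma laws converge to the normal law in total variation. An $O(h)$ change of time alters $Y$ by a quantity tending to zero in probability, and Gaussian convolution makes this negligible in total variation. Hence (2) gives privacy for small $b$.

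Finally, the output $x$ satisfies $x_1-p_1=(S(p_1)-p_1S(1))/S(1)$. The numerator has mean zero, variance $h^2p_1(1-p_1)\mathbb EZ(1)^2/\eta$, and fourth moment $O(h^4)$. The denominator is at least $1/4$ and tends to one in probability. So $v\sim h^2\mathbb EZ(1)^2/\eta$. ∎

### B. Two Simple Noises

A gamma density with shape $T\ge1$ and rate $\rho$ satisfies
$$f(z)\le e^{\rho t}f(z+t)\qquad(z\in\mathbb R,\ t\ge0).\tag{3}$$
So does its convolution with any probability law.

**Lemma 4.** *For all $n$ and $\eta$,*
$$\limsup_{b\to0}\frac{v^*}{v_0}\le\min\Big\{\frac12+o(1),\ \frac{(n+1)^2}{n\ell}\Big\}.$$

*Proof.* Fix $\rho>0$ and $0<\epsilon'<\epsilon$. Let $Z$ be a standard Brownian motion plus a centered gamma process with shape $T$ at time $T$ and rate $\rho$. Put $d=\mu(\epsilon',\delta/2)$. The shift of entry $i$ costs $(\epsilon',\delta/2)$. By (3), the shift of entry $j$ costs a further factor $e^{\rho d}\to1$. Lemma 3 gives the bound $(1+\rho^{-2})\epsilon^2/(2\epsilon'^2)+o(1)$. Now let $\rho\to\infty$ and $\epsilon'\to\epsilon$.

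For the second bound, take Brownian motion with random variance $\theta$, where $1/\theta\sim\chi^2_{n+2}$. Then $\mathbb E\theta=1/n$, and $\mathbf Z$ has density proportional to $(1+\sum z_i^2/T_i)^{-n-1}$. A shift by $t(e_i-e_j)$ changes the log density by at most $\sqrt2(n+1)t$. Take $d=\epsilon/(\sqrt2(n+1))$. Rounding $\theta$ to a sufficiently fine and wide finite grid gives an admissible process satisfying (2), with variance at most $2/n$. Apply Lemma 3. ∎

### C. Concealing the Noise Scale

We now vary the Brownian variance and replace the missing variance by positive jumps. The next lemma lets these jumps imitate Brownian motion to high order, at a negligible cost in variance.

**Lemma 5.** *For an integer $m\ge2$ and reals $c>0$, $D\ge1$, let*
$$Q(s)=\frac{s}{s+Dmc}\Big(\frac{s}{s+mc}\Big)^6\Big(\frac{s}{s+c}\Big)^m.$$
*There is a bounded, exponentially decaying real function $g=g_1+g_2$ such that*
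$$\frac{s^2}{2}(1-Q(s))=\int_0^\infty\phi(su)g(u)\,du\qquad(\operatorname{Re}s\ge0).$$
*Here $g_1(u)=\frac12(Dmc)^3e^{-Dmcu}$, and $\int_0^\infty u^2|g_2(u)|e^{cu/2}du\le CD^{-1/2}$ with an absolute constant $C$.*

The proof is in the appendix.

Assume for the rest of this section that $\eta\to0$ and $\log(1/\eta)=o(\ell^{1/3})$. Fix $\kappa\in(0,1)$ and put $\rho=1/\kappa$. Fix a geometric grid
$$\Theta=\{1,(1+\kappa)^{-1},(1+\kappa)^{-2},\dots,\theta_0\},\qquad 0<\theta_0\le\kappa.$$
Choose
$$m=\lceil3\log(1/\eta)\rceil,\qquad c=\sqrt{2em/\theta_0},\qquad D=\big(\sqrt\ell/(mc)\big)^{1/2}.$$
The cube-root hypothesis says that $mc=o(\sqrt\ell)$. Hence $D\to\infty$ and $Dmc=o(\sqrt\ell)$.

For $\theta\in[0,1]$, let $Z_\theta$ be the centered Lévy process with Brownian variance $\theta$ and nonnegative Lévy density
$$|g(u)|-\theta g(u)+e^{-\rho u}/u,\qquad u>0.$$
Write $\mathbb Ee^{-sZ_\theta(T)}=e^{T\Psi_\theta(s)}$. Lemma 5 gives
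$$\Psi_\theta(s)=\Psi_0(s)+\tfrac12\theta s^2Q(s),\qquad \mathbb EZ_\theta(1)^2=1+\kappa^2+o(1).\tag{4}$$
Let $f_\theta$ be the density of $Z_\theta(T)$. For $T\ge1$ it satisfies (3), because the last term of the Lévy density is that of a gamma process.

**Lemma 6.** *For small $\delta$, the following hold uniformly over $T\in[1,2]$ and $\theta\le\tilde\theta$ in $\Theta$.*

*(a) $(\log f_\theta)'(z)\le z_-/(\theta T)+C$ for all $z$.*

*(b) $\Psi_\theta(s)=\theta s^2/2+o(\ell)$ for $0\le s=O(\sqrt\ell)$, and $\log f_\theta(z)=-z^2/(2\theta T)+o(\ell)$ for $-3\sqrt\ell\le z\le0$.*

*(c) $f_\theta\le Cf_{\tilde\theta}$ everywhere, and $\|f_\theta-f_{\tilde\theta}\|_1\le C\eta^2$.*

The proof is in the appendix. By (b), the components have very different left tails. By (c), they nevertheless look alike, and an observation cannot strongly favor a smaller $\theta$. These facts yield the main construction.

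**Theorem 1.** *If $\eta\to0$ and $\log(1/\eta)=o(\ell^{1/3})$, then $\limsup_{b\to0}v^*/v_0\le1/4+o(1)$.*

*Proof.* Mix the processes $Z_\theta$, $\theta\in\Theta$, with probabilities $\pi_\theta\propto e^{-\theta\ell/2}$. We verify (2) for
$$d=\frac{\epsilon}{(1+\kappa)^3\sqrt\ell}.$$
Split each time interval into pieces of lengths in $[1,2]$, and apply each of the two shifts to one piece. Summation is post-processing, so it suffices to treat the resulting vector, which has at most $1/\eta$ entries.

Let $P_\theta$ be its product density given $\theta$. Let $i$ be the entry shifted upward, let $T$ be its time length, and put $y=(z_i)_-/\sqrt{T\ell}$.

*Step 1: discarded outcomes.* We discard two sets of pairs $(\theta,z)$. The first is $\{y>1+\kappa\}$. We have $\pi_\theta\le e^{-(\theta-\kappa)\ell/2}$. By Lemma 6(b) and Chernoff's bound with $s=\sqrt{\ell/T}$, this set has probability at most
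$$\sum_\theta\pi_\theta\, e^{\theta\ell/2-(1+\kappa)\ell+o(\ell)}=o(\delta).$$

The second is the set where, for some $\tilde\theta>\theta$,
$$\prod_{a\ne i}\frac{f_\theta(z_a)}{f_{\tilde\theta}(z_a)}>e^{\kappa^2\theta_0\ell},\tag{5}$$
with each density taken at its own time length. For fixed $\alpha\ge1$, Lemma 6(c) gives
$$\int f_\theta\,(f_\theta/f_{\tilde\theta})^\alpha\le1+\alpha C^\alpha\|f_\theta-f_{\tilde\theta}\|_1=1+O(\eta^2).$$
So under $P_\theta$ the product in (5) has $\alpha$-th moment $1+o(1)$. With $\alpha=2/(\kappa^2\theta_0)$, Markov's inequality shows that the second set has probability $O(\delta^2)$.

*Step 2: small scales contribute little.* Fix $z$ with $y\le1+\kappa$, and call $\theta$ *low* if $\theta<y/(1+\kappa)^2$. The value $1$ is never low. If a low $\theta$ exists, let $\tilde\theta$ be the smallest grid value that is not low. Then $\tilde\theta<y/(1+\kappa)$, and Lemma 6(b) gives
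$$\log\frac{\pi_\theta f_\theta(z_i)}{\pi_{\tilde\theta}f_{\tilde\theta}(z_i)}
=-\frac\ell2(\tilde\theta-\theta)\Big(\frac{y^2}{\theta\tilde\theta}-1\Big)+o(\ell)
\le-\frac32\kappa^2\theta_0\ell+o(\ell).$$
If $(\theta,z)$ is retained, then (5) fails, so $\pi_\theta P_\theta(z)=o(1)\,\pi_{\tilde\theta}P_{\tilde\theta}(z)$. The total retained density at $z$ is therefore at most
$$(1+o(1))\sum_{\theta\text{ not low}}\pi_\theta P_\theta(z).$$

*Step 3: the other scales are private.* If $\theta$ is not low and $0\le t\le d$, Lemma 6(a) and (3) give
$$P_\theta(z)\le\exp\big(d[(1+\kappa)^2\sqrt\ell+C]\big)\,P_\theta(z-te_i+te_j).$$
The exponent tends to $\epsilon/(1+\kappa)<\epsilon$. Together, the three steps prove (2) for small $\delta$.

Lemma 3 and (4) now give the bound $(1+\kappa)^6(1+\kappa^2)/4+o(1)$. Since $\kappa$ is arbitrary, the theorem follows. ∎

## IV. Lower Bounds for All Consistent Mechanisms

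### A. What the Other Entries Reveal

Assume $n/\ell\to\infty$, and put
$$r=\lfloor\sqrt{n\ell}\rfloor,\qquad\zeta=(\ell/r)^{1/3}.$$
Then $r\eta\to0$, $\zeta\to0$, and eventually $\eta\le\zeta$.

Given a scale $\sigma>0$ and weights $w$ as in (1), define
$$u_j=w_j/\sigma,\qquad\psi_w(s)=\eta\sum_{j\ge1}\phi(su_j).$$
For an entry with input $\eta$ and output $x$, let $F_w$ be the distribution function of $Z=(x-\eta)/\sigma$ given $w$.

If $J$ is Bernoulli with mean $\pi$ and $y\ge0$, then
$$\pi(1-\pi)\phi(y)\le\log\mathbb Ee^{-y(J-\pi)}\le\pi\phi(y).\tag{6}$$
Indeed, with $z=1-e^{-y}$, the middle term is $\sum_{a\ge2}(\pi-\pi^a)z^a/a$, while $\phi(y)=\sum_{a\ge2}z^a/a$.

Call $w$ *light* if $\eta\sum u_j^2\le1$. For light $w$, the law $F_w$ has variance at most one, and $\psi_w(s)\le s^2/2$ for $s\ge0$.

**Lemma 7.** *Let $\tilde w$ be light, let $\|F_w-F_{\tilde w}\|_\infty\le2\zeta$, and let $1\le s=O(\sqrt\ell)$. The following hold uniformly in $w,\tilde w,\sigma$.*

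*(a) $\psi_w(s)\le(1/2+o(1))s^2$.*

*(b) If $\log n/\ell^{1/3}\to\infty$, then $|\psi_w(s)-\psi_{\tilde w}(s)|=o(\ell)$.*

The proof is in the appendix. Part (b) rules out the concealment used in Section III.

### B. Bounding the Variance

We use Lemma 7 to build a test that distinguishes nearby inputs whenever the variance is too small.

**Theorem 2.** *Suppose $n/\ell\to\infty$ and $b\ell/\eta\to0$. Every private consistent mechanism has $v\ge(1/4-o(1))v_0$. If also $\log n/\ell^{1/3}\to\infty$, then $v\ge(1/2-o(1))v_0$.*

*Proof.* Suppose that $v\le a_0v_0$ along a sequence, and fix $a>a_0$ and $\kappa\in(0,1)$. Set
$$\sigma^2=av_0\eta,\qquad L=2\sqrt{a\ell},\qquad s=(1+\kappa)L,\qquad\tau=\kappa L.$$
By Markov's inequality, $w$ is light with probability at least $1-a_0/a$.

Consider the inputs
$$p=(\eta,\ \eta+\sigma\tau,\ \eta,\dots,\eta,\ *),\qquad q=(\eta+\sigma\tau,\ \eta,\ \eta,\dots,\eta,\ *),$$
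where the last entry makes the sum one. Since $\sigma\tau=O(b\ell)=o(\eta)$, both lie in the domain. They are joined by $\lceil2\sigma\tau/b\rceil=\lceil L\tau/\epsilon\rceil$ adjacent steps. Group privacy therefore gives, for every bounded function $G\ge0$ of the output,
$$\mathbb E_pG\le e^{L\tau+o(\ell)}\big(\mathbb E_qG+\delta\sup G\big).\tag{7}$$

*Step 1: a test on unchanged entries.* Put $Z_i=(x_i-\eta)/\sigma$ and $R=\{3,\dots,r+2\}$. Let $\hat F$ be the empirical distribution function of $(Z_i)_{i\in R}$, and let
$$E=\{\|\hat F-F_w\|_\infty<\zeta\}.$$
Given $w$, the entries in (1) are loads of bins into which weighted balls are thrown independently. They are negatively associated, so Hoeffding's inequality applies to the indicators of $\{Z_i\le z\}$ and of $\{Z_i<z\}$ [13]. A union bound over $O(1/\zeta)$ quantiles gives, eventually,
$$\mathbb P[E^c]\le C\zeta^{-1}e^{-r\zeta^2/C}\le\delta,$$
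because $r\zeta^2=\ell/\zeta$.

For $A\in[0,s^2/2]$, let $\mathcal T$ be the event that $|\sum_{i\in R}Z_i|\le r$ and that some light $\tilde w$ satisfies
$$\|\hat F-F_{\tilde w}\|_\infty<\zeta,\qquad\psi_{\tilde w}(s)\in[A,A+\kappa\ell].$$
This event depends only on the output. It is a projection of a Borel set and hence universally measurable, which suffices for (7).

Given a light $w$, the condition on the sum fails with probability at most $1/r$, by Chebyshev's inequality. A bounded number of intervals of length $\kappa\ell$ cover $[0,s^2/2]$. Taking $\tilde w=w$, we can therefore choose $A$ so that $\mathbb P[\mathcal T\cap E]\ge1/C$.

On $\mathcal T\cap E$, Lemma 7 gives
$$A_--o(\ell)\le\psi_w(s)\le A_++o(\ell).\tag{8}$$
In general we may take $(A_-,A_+)=(0,s^2/2)$. When $\log n/\ell^{1/3}\to\infty$, we may take $(A_-,A_+)=(A,A+\kappa\ell)$.

*Step 2: the first entry given the test.* Let $\mathcal G$ record $w$, the set of $j$ with $I_j\in R$, and the values of those $I_j$. These data have the same law under $p$ and $q$, and they determine $\mathcal T$ and $E$. Put
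$$M=\eta\sum_{j:I_j\notin R}\phi(su_j)\le\psi_w(s),\qquad H=\mathbb E\big[e^M\mathbf 1_{\mathcal T\cap E}\big].$$
Given $w$, the nonnegative variable $\psi_w(s)-M$ has mean $r\eta\,\psi_w(s)$. Thus $M\ge(1-\sqrt{r\eta})\psi_w(s)$ with probability $1-o(1)$, and
$$H\ge e^{A_--o(\ell)}.\tag{9}$$

Let the first input entry be $\eta+\sigma t$, with $t\in\{0,\tau\}$. Given $\mathcal G$, each remaining $I_j$ equals $1$ independently with probability
$$\pi=\frac{\eta+\sigma t}{1-r\eta}=(1+o(1))\eta.$$
The conditional mean of $Z_1$ is $t-\pi\sum_{i\in R}Z_i$, which is $t+o(1)$ on $\mathcal T$. By (6) and the monotonicity of $\phi(y)/y^2$, uniformly on $\mathcal T\cap E$,
$$
\begin{aligned}
\mathbb E_p[e^{-sZ_1}\mid\mathcal G]&=e^{M+o(\ell)},\\
\mathbb E_q[e^{-sZ_1}\mid\mathcal G]&=e^{M-s\tau+o(\ell)},\\
\mathbb E_p[e^{-(1+\kappa)sZ_1}\mid\mathcal G]&\le e^{(1+\kappa)^2M+o(\ell)}.
\end{aligned}\tag{10}
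$$

*Step 3: applying privacy.* Set
$$B=(2+\kappa)A_++\kappa\ell,\qquad G=\mathbf 1_{\mathcal T}\min(e^{-sZ_1},e^B).$$
Truncation removes at most $e^{-\kappa B}e^{-(1+\kappa)sZ_1}$. By (8) and (10), the conditional mean of this quantity under $p$ is at most $e^{M-\kappa^2\ell+o(\ell)}$ on $\mathcal T\cap E$. Consequently,
$$\mathbb E_pG\ge e^{-o(\ell)}H,\qquad\mathbb E_qG\le e^{-s\tau+o(\ell)}H+\delta e^B.$$

Insert these bounds in (7). Since $(s-L)\tau=4a\kappa^2\ell$, the term containing $H$ on the right can be absorbed into the left. This leaves $H\le e^{B+L\tau-\ell+o(\ell)}$. Comparison with (9) yields
$$\ell\le(2+\kappa)A_+-A_-+\kappa(1+4a)\ell+o(\ell).$$

Divide by $\ell$, pass to the limit, and then let $\kappa\to0$. The first choice of $A_\pm$ gives $1\le4a$. The second gives $1\le2a$, because $A\le s^2/2$. As $a>a_0$ was arbitrary, both claims follow. ∎

## V. Accuracy of Identity and Average Queries

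We now compare the optimum with the Dirichlet mechanism.

**Theorem 3.** *Fix $\epsilon>0$, and let $\delta\to0$ with $n\ge3$ and $0<\eta\le1/(2n)$. Then both $\liminf_{b\to0}v^*/v_D$ and $\limsup_{b\to0}v^*/v_D$ converge to*

1. *$0$, if $n=o(\ell)$;*
2. *$1/4$, if $n/\ell\to\infty$ and $\log(1/\eta)=o(\ell^{1/3})$;*
3. *$1/2$, if $\log n/\ell^{1/3}\to\infty$.*

*Proof.* Lemma 2 lets us replace $v_D$ by $v_0$. The upper bounds are Lemma 4 and Theorem 1. For the lower bounds, choose for each $\delta$ a radius $b\le\eta/\ell^2$ at which $v^*/v_0$ is within $1/\ell$ of its lower limit, and apply Theorem 2. ∎

If $\eta\ge n^{-O(1)}$, the last condition in case 2 is equivalent to $\log n=o(\ell^{1/3})$. This gives the statement in the introduction.

*Remark.* The limit $b\to0$ is the large-population limit of the average queries in [1]. There the mechanism receives the average of $N$ vectors, one of which may be replaced by a $b$-adjacent vector, with $b\le1$. Adjacent collections have $(b/N)$-adjacent averages.

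Conversely, let $p$ and $q=p+t(e_i-e_j)$ lie in the domain, with $0\le t\le b/(2N)$. The vector $N(p-\eta\mathbf 1)$ splits into $N$ nonnegative vectors of total $1-n\eta\ge1/2$, one of which has $j$-th entry at least $Nt$. So $p$ and $q$ are averages of adjacent collections. Theorem 3 therefore holds for average queries with $N\to\infty$ in place of $b\to0$.

## VI. Conclusion

Among mechanisms that commute with merging, and in the limits of Theorem 3, the Dirichlet variance can be divided by exactly four for moderately large alphabets and by exactly two for very large ones. When $\eta$ is polynomially small in $n$, the change occurs at $\log n\asymp(\log(1/\delta))^{1/3}$.

We have not determined the constants in the critical windows $n\asymp\ell$ and $\log n\asymp\ell^{1/3}$. The results are asymptotic, and we make no claim that the factor of four is approached at practical values of $\delta$.

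## Appendix

We use the two-constants theorem [14, Sec. 4.3] in the following form. Let $U$ be holomorphic on $\operatorname{Re}s>0$ and continuous on its closure, with $|U|\le C$. If $|U(i\omega)|\le C\xi$ for $|\omega|\le\Omega$, where $0<\xi\le1$, then
$$|U(s)|\le C\,\xi^{(2/\pi)\arctan(\Omega/s)}\qquad(s>0).\tag{11}$$

### A. Proof of Lemma 5

By rescaling $s$ and $u$, we may assume $mc=1$. Put
$$P(s)=\Big(\frac s{s+1/m}\Big)^m,\qquad V(s)=s^3\Big[1-\Big(\frac s{s+1}\Big)^6P(s)\Big].$$
Then
$$\frac{s^2}2(1-Q(s))=\frac{Ds^2}{2(s+D)}+K(s),\qquad K(s)=\frac{V(s)}{2(s+D)}.$$
Direct integration shows that the first term is $\int\phi(su)g_1(u)du$.

Consider the line $s=-1/(2m)+i\omega$. On it, $|s|=|s+1/m|$ and $|P|=1$. Since $P'=P/(s(s+1/m))$, we have $|P^{(j)}|\le C|s|^{-2j}$ there for $j\le3$ and $|s|\le4$. The factor $s^6$ absorbs these powers, so $V$ and its first three derivatives are bounded on this part of the line.

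For all complex $s$ with $|s|\ge2$,
$$(1+1/s)^{-6}(1+1/(ms))^{-m}=1+O(1/|s|)$$
uniformly in $m$, so $|V(s)|\le C|s|^2$. Cauchy's estimates now give $|V^{(j)}|\le C(1+|s|)^{2-j}$ on the whole line, for $j\le3$. Hence, on that line,
$$|K''(s)|+|K'''(s)|\le\frac C{D+|\omega|}.$$

The function $K$ is rational and is $O(|s|)$ at infinity, so $K''=O(|s|^{-3})$. Its poles lie among $-D$, $-1$ and $-1/m$. Thus $K''$ is the Laplace transform of $u^2g_2(u)$ for a bounded, exponentially decaying $g_2$. Since $K(0)=K'(0)=0$, we have $K(s)=\int\phi(su)g_2(u)du$.

Plancherel's theorem on the line gives
$$\int_0^\infty(1+u^2)\big(u^2g_2(u)e^{u/(2m)}\big)^2du\le C/D.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B. Proof of Lemma 6

*The negative half-line.* For $z\le0$, choose $s\ge0$ with $T\Psi_\theta'(s)=|z|$. Since $\Psi_\theta'(s)\ge\theta s$, we have $s\le|z|/(\theta T)$. The tilted density
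$$\tilde f(y)=f_\theta(y)e^{-sy-T\Psi_\theta(s)}$$
has mean $z$. It is the convolution of a normal density of variance $\theta T\in[\theta_0,2]$ with a law of variance at most $C$. So $\tilde f\le C$ and $|\tilde f'|\le C$. Jensen's inequality, applied to the exponential in the normal density, gives $\tilde f(z)\ge1/C$.

This proves (a) for $z\le0$. It also shows that
$$\log f_\theta(z)=\inf_{s\ge0}\{T\Psi_\theta(s)+sz\}+O(1).\tag{12}$$
By (4), $\Psi_\theta(s)$ increases with $\theta$ for $s\ge0$. Hence $f_\theta\le Cf_{\tilde\theta}$ on this half-line.

Using $\phi(y)\le\min(y,y^2/2)$, we find for $s\ge0$ that
$$0\le\Psi_\theta(s)-\theta s^2/2\le s/\rho+Dmc\,s+CD^{-1/2}s^2.$$
The right side is $o(\ell)$ when $s=O(\sqrt\ell)$. Together with (12), this proves (b).

*The positive half-line.* Write $f_\theta=\gamma*h$, where $\gamma$ is the gamma density with shape $T$ and rate $\rho$. The density $h$ is a normal density convolved with a law of bounded mean and variance. Eventually $c/2\ge\rho+1$, so Lemma 5 also bounds the exponential moment of that law at $\rho+1$. It follows that
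$$\int(1+|y|)e^{\rho y}\big(h(y)+|h'(y)|\big)dy\le C,\qquad h\ge1/C\text{ on }[-2,-1].$$
For $z\ge0$, put $J(z)=(1+z)^{T-1}e^{-\rho z}$. The convolution formula gives $J/C\le f_\theta\le CJ$ and $|f_\theta'|\le CJ$. This completes (a) and the first part of (c).

*Total variation.* On the imaginary axis, $\operatorname{Re}\Psi_\theta(i\omega)\le-\theta_0\omega^2/2$ and $|Q(i\omega)|\le(|\omega|/c)^m$. Fourier inversion and (4) give
$$\|f_\theta-f_{\tilde\theta}\|_\infty\le\int\omega^2(|\omega|/c)^me^{-\theta_0\omega^2/2}d\omega\le Ce^{-m}.$$
The last step uses $(|\omega|/c)^me^{-\theta_0\omega^2/4}\le e^{-m}$, which follows from the choice of $c$. Apply the uniform bound on $|z|\le e^{m/3}$ and Chebyshev's inequality elsewhere. This gives $\|f_\theta-f_{\tilde\theta}\|_1\le Ce^{-2m/3}\le C\eta^2$. ∎

### C. Proof of Lemma 7

(a) Choose $s_0\in(0,1]$ with $\psi_w(s_0)=\min(\psi_w(1),1)$, and let $Y=e^{-s_0Z}$. By (6), $\mathbb EY^2\le e^4$ under both $w$ and $\tilde w$. Therefore
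$$|\mathbb E_wY-\mathbb E_{\tilde w}Y|\le\int_0^\infty\min(2\zeta,e^4y^{-2})\,dy=O(\sqrt\zeta).$$
Using (6) again, $e^{(1-\eta)\psi_w(s_0)}\le e^{1/2}+o(1)$. Hence $\psi_w(1)\le1/2+o(1)$. The claim follows because $\psi_w(s)/s^2$ is nonincreasing.

(b) For $\operatorname{Re}s\ge0$ and $u\ge0$,
$$|\phi(su)|\le C\min(|s|u,|s|^2u^2)\le C|1+s|^2\phi(u).$$
By (a), the function
$$U(s)=\frac{\psi_w(s)-\psi_{\tilde w}(s)}{(1+s)^2}$$
is therefore bounded by $C$. It is holomorphic on the right half-plane and continuous on its closure.

Let $\chi_w(\omega)=\mathbb E_we^{-i\omega Z}$. Expanding the logarithm of each Bernoulli factor gives
$$\chi_w(\omega)=\exp\big(\psi_w(i\omega)+O(\eta(1+\omega^2))\big),\tag{13}$$
since $\eta\sum_j|1-e^{-i\omega u_j}|^2=-2\operatorname{Re}\psi_w(i\omega)\le C(1+\omega^2)$. The same formula holds for $\tilde w$, and $\operatorname{Re}\psi_{\tilde w}(i\omega)\ge-\omega^2/2$.

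Both laws put mass $O(\zeta)$ outside $[-\zeta^{-1/2},\zeta^{-1/2}]$, by Chebyshev's inequality for $\tilde w$ and the closeness of the distribution functions. Integration by parts on this interval gives
$$|\chi_w(\omega)-\chi_{\tilde w}(\omega)|\le C(1+|\omega|)\sqrt\zeta.$$

Put $\Omega=\frac12\sqrt{\log(1/\zeta)}$. For $|\omega|\le\Omega$ we have $|\chi_{\tilde w}(\omega)|\ge\zeta^{1/8}/C$, so (13) yields
$$\exp\big(\psi_w(i\omega)-\psi_{\tilde w}(i\omega)\big)=1+O(\zeta^{1/4}).$$
The exponent is continuous and vanishes at $\omega=0$. Hence $|U(i\omega)|\le C\zeta^{1/4}$ on $[-\Omega,\Omega]$.

Finally, $\log(1/\zeta)\sim\frac16\log n\gg\ell^{1/3}$ and $s=O(\sqrt\ell)$, so
$$\log(1/\zeta)\arctan(\Omega/s)\to\infty.$$
By (11), $U(s)=o(1)$, which proves the claim. ∎
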